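# A Short Proof of One-Step Superlinear Convergence for the Coleman-Conn Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Byrd showed that the intermediate points of the Coleman-Conn method converge one-step superlinearly near a regular, second-order sufficient minimizer, provided the reduced Hessian approximations are asymptotically accurate along the steps. We derive this theorem from two inequalities about a single iteration, written in a weighted norm. Composed in one order they give convergence, and in the other they give the superlinear rate. Only continuous second derivatives are needed. We make explicit, in weakened form, a locality hypothesis used in Byrd's lemmas, and show that it cannot be dropped. The argument extends to his modified SQP method with bounded matrices. With exact reduced Hessians and Lipschitz second derivatives, it also gives R-order at least $(1+\sqrt5)/2$.

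## 1. Introduction

This paper gives a simpler proof of the main theorem of Byrd [1984] on reduced Hessian methods for the problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^t$ and $t<n$. Write $A(x)$ for the $n\times t$ matrix of constraint gradients. Where it has full rank, put

$$R=A(A^TA)^{-1},\qquad Q=RA^T,\qquad P=I-Q.$$

Thus $P$ and $Q$ are the orthogonal projections onto the null space of $A^T$ (the horizontal space) and the range of $A$ (the vertical space). Let the columns of $Z_k$ be any orthonormal basis of the horizontal space at $x_k$. The local method of Coleman and Conn [1982] takes one step in each space.

**Algorithm 1.** From $x_k$ and a nonsingular matrix $M_k$, compute

$$h_k=-Z_kM_k^{-1}Z_k^T\nabla f(x_k),\qquad y_k=x_k+h_k,\qquad x_{k+1}=y_k-R(x_k)c(y_k).$$

Let $L=f+\lambda^Tc$, and let $W=\nabla_x^2L(x_*,\lambda_*)$ at a solution $x_*$ with multiplier $\lambda_*$. In the manner of Dennis and Moré [1974], the accuracy of $M_k$ is measured by

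$$\theta_k=\frac{\|(M_k-Z_k^TWZ_k)Z_k^T(x_{k+1}-x_k)\|}{\|x_{k+1}-x_k\|},$$

with $\theta_k=0$ if $x_{k+1}=x_k$. Here $\|\cdot\|$ is the Euclidean norm.

Accuracy of this kind leads to two-step superlinear convergence of $\{x_k\}$. Powell [1978] proved this for successive quadratic programming (SQP), and Coleman and Conn [1982, 1984] proved it for Algorithm 1. Examples of Byrd [1985] and Yuan [1985] rule out a general one-step rate. Byrd [1984, Theorem 2.5] found that $\{y_k\}$ nevertheless converges one-step superlinearly when $\theta_k\to0$. His proof rests on four lemmas, two bounding the steps and two following the components of the error through consecutive iterations.

Related results are due to Hoyer [1986], to Gilbert [1989], who gives necessary and sufficient conditions for the one-step rate, and to Coleman [1990] and Coleman and Liao [1992]. We know these papers and the journal version [Byrd 1990] only from abstracts or from memory, so our detailed comparison is with the 1984 report.

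Our proof uses one lemma about one iteration. With the origin at $x_*$ and a suitable family of norms $|\cdot|_\eta$, it says that

$$\|y_k\|\le C|x_k|_\eta,\qquad |x_{k+1}|_\eta\le3\eta\|y_k\|,$$

where $C$ does not depend on $\eta$. Eliminating $y_k$ gives a contraction, and hence convergence. Eliminating $x_k$ gives the rate. No preliminary lemmas on step lengths, no expansion across two iterations, and no separate local convergence theorem are needed.

The ingredients have precedents. Combining the projected optimality condition and the constraints into one nonsingular system is standard, and Stoer and Tapia [1987] use it in their short treatment of superlinear convergence of SQP. Adapting a norm to an iteration is the classical route to Ostrowski's theorem [Ortega and Rheinboldt 1970]. Bai and Mei [2018] weight horizontal and vertical errors differently to obtain a linear rate for a first-order SQP method. What we add is the pair of inequalities above, uniform in the weight.

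Section 2 contains the proof and its consequences for exact Hessians. Section 3 treats the modified SQP method. Section 4 shows why a locality hypothesis must appear in the theorem.

## 2. Convergence of the Horizontal-Vertical Iteration

Throughout, we make the same assumptions on the problem as Byrd.

**Assumptions**

1. Problem (1.1) has a local minimizer $x_*$.
2. Both $f$ and $c$ are $C^2$ near $x_*$.
3. The rank of $A(x_*)$ is $t$.
4. $u^TWu>0$ for every $u\ne0$ with $A(x_*)^Tu=0$.

Byrd's Lemmas 2.1-2.3 also suppose that $y_k$ is close to $x_*$. His theorem uses this proviso without repeating it. We need only the weaker condition that, for some constants $\rho,\Lambda>0$,

$$\|c(y_k)\|\le\Lambda\|y_k-x_*\|\quad\text{whenever}\quad\|x_k-x_*\|\le\rho. \tag{2.1}$$

This holds under Byrd's proviso, since $c$ is Lipschitz near $x_*$. It also holds if $c$ is globally Lipschitz, or if $\|M_k^{-1}\|$ is bounded, in which case $h_k=O(\|x_k-x_*\|)$.

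Condition (2.1) costs no generality, because every run with $y_k\to x_*$ satisfies it: the local Lipschitz constant serves for all but finitely many $k$, and enlarging $\Lambda$ covers the rest. We assume no bound on $M_k$ or $M_k^{-1}$, and no continuity of $Z_k$.

From now on we **place the origin at $x_*$**. Put $P_*=P(0)$ and $Q_*=Q(0)$, and for $0<\eta\le1$ define the norm

$$|x|_\eta=\|Q_*x\|+\eta\|x\|,\qquad\text{so that}\qquad\eta\|x\|\le|x|_\eta\le2\|x\|.$$

**Lemma 2.1.** Let Assumptions 1-4 and (2.1) hold for Algorithm 1. There are constants $C>0$ and $\eta_0\in(0,1]$, and for each $\eta\in(0,\eta_0]$ a radius $\delta(\eta)>0$, such that $\|x_k\|\le\delta(\eta)$ and $\theta_k\le\eta$ imply

$$\|y_k\|\le C|x_k|_\eta\qquad\text{and}\qquad|x_{k+1}|_\eta\le3\eta\|y_k\|. \tag{2.2}$$

The constants and the function $\delta$ depend only on the problem, $\rho$ and $\Lambda$.

**Proof.** The matrix $K(x)=P(x)W+Q(x)$ is nonsingular at $0$. Indeed, $K(0)u=0$ forces the orthogonal vectors $Q_*u$ and $P_*Wu$ to vanish. Then $u$ is horizontal and $u^TWu=0$, so $u=0$. By continuity, some $\kappa\ge1$ bounds $\|K^{-1}\|$ and $\|R\|$ on a ball about $0$. Take $\delta$ smaller than its radius and than $\rho$, and set

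$$C=4\kappa,\qquad\eta_0=\frac1{2\kappa(1+\kappa\Lambda)}.$$

Drop the index $k$, write $x_+=x_{k+1}$, and evaluate $K,P,Q,R$ at $x$. Since $y=x+h$, $Qh=0$ and $PA(x)=0$,

$$Ky=Qx+P\,[Wx-\nabla_xL(x,\lambda_*)]+r,\qquad r=P\,[\nabla f(x)+Wh]. \tag{2.3}$$

The first two terms on the right depend on $x$ alone and sum to $Q_*x+o(\|x\|)$. For small $\delta$ their sum therefore has norm at most $|x|_\eta$. The definition of $h$ gives $r=Z(Z^TWZ-M)Z^Th$, and $Z^Th=Z^T(x_+-x)$. Using $x_+=y-Rc(y)$ and (2.1), we obtain

$$\|r\|=\theta\|x_+-x\|\le\eta\|x\|+\eta(1+\kappa\Lambda)\|y\|.$$

Hence (2.3) yields

$$\|y\|\le2\kappa|x|_\eta+\tfrac12\|y\|, \tag{2.4}$$

which is the first inequality.

For the second, the definition of $x_+$ gives

$$x_+-P_*y=[R(0)-R(x)]A(0)^Ty-R(x)\,[c(y)-A(0)^Ty]. \tag{2.5}$$

We have $\|x\|\le\delta$ and, by the first inequality, $\|y\|\le2C\delta$. After a further reduction of $\delta$, the right side of (2.5) thus has norm at most $\eta\|y\|$. Consequently $\|Q_*x_+\|\le\eta\|y\|$ and $\|x_+\|\le2\|y\|$, so $|x_+|_\eta\le3\eta\|y\|$. ■

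The theorem follows by composing the two inequalities in each order.

**Theorem 2.2** (Byrd)**.** Let Assumptions 1-4 and (2.1) hold for Algorithm 1. There are $\varepsilon,\eta_1>0$, depending only on the problem, $\rho$ and $\Lambda$, with the following property. If $\|x_m-x_*\|\le\varepsilon$ for some $m$, and $\theta_k\le\eta_1$ for all $k\ge m$, then $x_k\to x_*$ and $y_k\to x_*$. If also $\theta_k\to0$, then

$$\|y_k-x_*\|=o(\|y_{k-1}-x_*\|).$$

In particular, when $\theta_k\to0$, it suffices that one iterate of sufficiently large index lie within $\varepsilon$ of $x_*$.

**Proof.** First take $\eta=\eta_1=\min\{\eta_0,1/(6C)\}$ and $\varepsilon=\eta\delta(\eta)/2$. The ball $\{x:|x|_\eta\le\eta\delta(\eta)\}$ contains $x_m$, and its points satisfy $\|x\|\le\delta(\eta)$. Whenever $k\ge m$ and $x_k$ is in this ball, (2.2) gives

$$|x_{k+1}|_\eta\le3\eta\|y_k\|\le\tfrac12|x_k|_\eta.$$

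So the iterates stay in the ball, $x_k\to0$ and $y_k\to0$.

Now suppose $\theta_k\to0$, and take any $\eta\in(0,\eta_0]$. Then (2.2) holds for all large $k$, so eventually

$$\|y_k\|\le C|x_k|_\eta\le3C\eta\|y_{k-1}\|.$$

Since $\eta$ is arbitrary and $C$ is fixed, the rate follows. ■

This completes the proof of the main theorem. Note that (2.2) with $\eta=\eta_1$ also gives

$$\|y_k\|\le2C\|x_k\|,\qquad\|x_{k+1}\|\le3\|y_k\|\qquad(k\ge m). \tag{2.6}$$

When $\theta_k\to0$, the two-step rate $\|x_{k+2}\|=o(\|x_k\|)$ is therefore immediate.

With more smoothness, the same two identities give the quantitative estimate of Byrd's Lemma 2.4.

**Corollary 2.3.** Under the hypotheses of the convergence assertion of Theorem 2.2, suppose the second derivatives of $f$ and $c$ are Lipschitz near $x_*=0$. Then, as $k\to\infty$,

$$\|y_k\|=O\big((\theta_k+\|x_{k-1}\|)\,\|y_{k-1}\|\big).$$

**Proof.** The $o(\|x\|)$ remainder in (2.3) is now $O(\|x\|^2)$. By (2.6), identity (2.3) at step $k$ and identity (2.5) at step $k-1$ give

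$$\|y_k\|=O\big(\|Q_*x_k\|+(\theta_k+\|x_k\|)\|x_k\|\big),\qquad\|Q_*x_k\|=O(\|x_{k-1}\|\,\|y_{k-1}\|).$$

By (2.6) again, $\|x_k\|$ is both $O(\|y_{k-1}\|)$ and $O(\|x_{k-1}\|)$. ■

We can now recover Byrd's Theorem 2.6 on exact reduced Hessians. Put $\lambda(x)=-R(x)^T\nabla f(x)$, and let $H(x)$ be $\nabla_x^2L$ evaluated at $(x,\lambda(x))$.

**Theorem 2.4.** Let Assumptions 1-4 hold, and use Algorithm 1 with $M_k=Z_k^TH(x_k)Z_k$. For $x_0$ near enough to $x_*$, the sequence $\{y_k\}$ converges to $x_*$ one-step superlinearly. If the second derivatives of $f$ and $c$ are Lipschitz near $x_*$, then $\{x_k\}$ and $\{y_k\}$ have R-order at least $\tau=(1+\sqrt5)/2$.

**Proof.** The matrix $H$ is continuous and $H(0)=W$. Thus $M_k$ is uniformly positive definite for $x_k$ near $0$, and (2.1) holds with constants independent of the run. Moreover $\theta_k\le\|H(x_k)-W\|$. Reduce $\delta(\eta_1)$ so that $\|x_k\|\le\delta(\eta_1)$ implies $\theta_k\le\eta_1$. The induction in Theorem 2.2 then runs from $m=0$ and gives $x_k\to0$. Hence $\theta_k\to0$, and the superlinear rate follows.

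In the Lipschitz case $\theta_k=O(\|x_k\|)$. Corollary 2.3 and (2.6) then give $\|y_k\|\le\gamma\|y_{k-1}\|\,\|y_{k-2}\|$ for some $\gamma>0$ and all large $k$. Choose a large $j$ for which $\gamma\|y_j\|$ and $\gamma\|y_{j+1}\|$ are at most $1/4$. Since $\tau^2=\tau+1$, induction gives $\gamma\|y_{j+i}\|\le2^{-\tau^i}$ for all $i\ge0$. By (2.6) the order passes to $\{x_k\}$. ■

Theorem 2.2 also applies to any update for which $x_k\to x_*$ and $\theta_k\to0$ are known. The two steps are orthogonal, so $\|h_k\|\le\|x_{k+1}-x_k\|\to0$ and (2.1) is automatic. Byrd obtains his Theorem 2.7 from these two limits, which Coleman and Conn [1984] establish for their DFP method.

## 3. SQP with an Additional Vertical Step

Byrd's second method replaces the horizontal step by a full SQP step.

**Algorithm 2.** From $x_k$ and a symmetric $n\times n$ matrix $B_k$, let $d_k$ minimize $\nabla f(x_k)^Td+\frac12d^TB_kd$ subject to $A(x_k)^Td=-c(x_k)$. Set

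$$y_k=x_k+d_k,\qquad x_{k+1}=y_k-R(x_k)c(y_k).$$

Accuracy is now measured by Powell's quantity

$$\varphi_k=\frac{\|P(x_k)(B_k-W)P(x_k)(x_{k+1}-x_k)\|}{\|x_{k+1}-x_k\|},$$

again taken to be zero for a zero step. Only one term changes in the proof, and we obtain Byrd's Theorem 3.5.

**Theorem 3.1.** Let Assumptions 1-4 and (2.1) hold for Algorithm 2, and let $\|B_k\|$ be bounded. Then Lemma 2.1 and Theorem 2.2 hold with $\varphi_k$ in place of $\theta_k$. The constants depend also on the bound for $\|B_k\|$.

**Proof.** The SQP step satisfies $P[\nabla f(x)+Bd]=0$ and $Qd=-Rc(x)$. The expression for $Ky$ in (2.3) therefore holds with

$$r=Qd+P[\nabla f(x)+Wd]=P(W-B)Pd+[I+P(W-B)]Qd.$$

Here $Pd=P(x_+-x)$. Also $Qd=-Rc(x)=-Q_*x+o(\|x\|)$, so $\|Qd\|\le|x|_\eta$ for small $\delta$. If $\beta$ bounds $1+\|W-B_k\|$, it follows that

$$\|r\|\le\varphi\|x_+-x\|+\beta|x|_\eta.$$

This adds $\kappa\beta|x|_\eta$ to the right side of (2.4), so we take $C=2\kappa(2+\beta)$. The remainder of both proofs is unchanged. ■

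## 4. Remarks on the Hypotheses

We have stated two hypotheses that the theorems of Byrd [1984] leave tacit. Neither can be omitted.

The first is (2.1). Without it, an enormous vertical step can make $\theta_k$ small even though $M_k$ is inaccurate. In coordinates $(s,u)\in R^2$, let

$$f=\tfrac12s^2,\qquad c=u-\psi(s),\qquad\psi(s)=\begin{cases}0,&s\le0,\\[2pt]\left(s-\dfrac{\sin2\pi s}{2\pi}\right)^2,&s>0.\end{cases}$$

Assumptions 1-4 hold at the origin, with $W=\operatorname{diag}(1,0)$. At each positive integer $j$ we have $\psi(j)=j^2$ and $\psi'(j)=0$. Let $s_0,s_1,\dots$ be the sequence

$$-1,\ 1,\ -\tfrac12,\ 2,\ -\tfrac13,\ 3,\ \dots,$$

and choose $Z_k=(1,0)^T$ and $M_k=s_k/(s_k-s_{k+1})\in(0,1)$. From $x_0=(-1,0)$, Algorithm 1 produces

$$x_k=(s_k,\psi(s_k)),\qquad y_k=(s_{k+1},\psi(s_k)).$$

In an iteration that arrives at or leaves $s=j$, the horizontal step has length at most $j+1$ and the vertical step has length $j^2$. Hence $\theta_k\le(j+1)/j^2\to0$. Also $x_{2i}\to0$, so iterates of arbitrarily large index come arbitrarily close to the solution. Yet $\|y_k\|\ge j\to\infty$. The theorem is therefore false without a locality hypothesis, and (2.1) excludes only runs for which its conclusion fails.

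The second is the extra smoothness used for the R-order. Take $f=\frac12s^2+\frac25|s|^{5/2}$ and $c=u$, which satisfy Assumptions 1-4. With exact reduced Hessians and $x_0=(s_0,0)$, $s_0>0$, Algorithm 1 reduces to Newton's iteration

$$s_{k+1}=\frac{s_k^{3/2}}{2+3s_k^{1/2}}.$$

Its order is $3/2<\tau$. Continuous second derivatives thus suffice for the superlinear rate of Theorem 2.2, but not for the R-order $\tau$.
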